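# The Cost of Adapting to Intrinsic Dimension by Sub-Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimators that pool $B$ sub-samples of size $s$ to estimate a conditional moment model at a point, when the covariates have an unknown intrinsic dimension $d\in[\underline d,\bar d]$. Let $s_*=n^{\bar d/(\bar d+2)}$. For regression, we show that the best such estimator misses the rate $n^{-1/(d+2)}$ by a factor of order
$$\exp\Big\{\Theta\Big(\frac{\log n}{s}+\frac{\log^2(s_*/s)}{\log B}\Big)\Big\}$$
for all $s\le s_*$ and $B\ge (n/s)^{5/4}$. The lower bound covers every weighted average of bounded base learners, honest or not. An explicit honest kernel attains the upper bound, and it also handles moment models and gives confidence intervals. With polynomially many sub-samples, adaptation therefore requires size $s_*^{1-o(1)}$, although size one suffices when $d$ is known. With no limit on their number, size of order $\log n$ is necessary and sufficient.

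## 1 Introduction

Regression, heterogeneous treatment effects and instrumental variable models all ask for a parameter $\theta(x)$ determined by
$$\mathbf E[\psi(Z;\theta(x))\mid X=x]=0,$$
from $n$ i.i.d. observations with covariates in $\mathbb R^D$. A popular approach (Wager and Athey, 2018; Athey et al., 2019) draws $B$ sub-samples of size $s$, lets a kernel weight the points of each, and solves the pooled moment equation. Khosravi, Lewis and Syrgkanis (2019), henceforth KLS, proved that the $k$-NN kernel gives error $\tilde O(n^{-1/(d+2)})$, where $d$ is the intrinsic dimension at $x$. Their sub-samples have size of order $n^{d/(d+2)}$. When $d$ is unknown, they select this size in a separate pass over the whole sample.

We ask how far a better kernel could relax these requirements. For known $d$, large sub-samples are unnecessary. If the weights are normalized only after pooling, then the indicator of a ball of radius $n^{-1/(d+2)}$ is rate optimal with $s=1$. The real question is therefore which pairs $(s,B)$ allow one ensemble to be rate optimal for all $d\in[\underline d,\bar d]$ at once. *In the range stated in the abstract, we prove that this is possible if and only if $s\gtrsim\log n$ and $\log B\gtrsim\log^2(s_*/s)$.*

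The analysis has two parts. First, we construct a *ladder kernel*, which multiplies local counts over a geometric sequence of radii. A single sub-sample may be far too small to reveal the right bandwidth, yet the pooled weights concentrate on it. The kernel gives the exact rate $n^{-1/(d+2)}$ with $s\asymp\log n$ and no tuning.

Second, we prove a matching lower bound, in which both the base learner and the weight of a sub-sample may depend arbitrarily on its covariates and outcomes. We build distributions of different intrinsic dimensions that differ only in one mixture weight. An adaptive estimator must respond to a different length scale under each, so its matrix of responses is close to the identity. Sub-sampling forces the same matrix to be close to one of low rank.

The lower bound concerns ensembles whose rule is fixed in advance, so it does not apply to procedures tuned on the full sample. It shows that, for polynomial $B$, either such tuning or the sub-sampling exponent of KLS is unavoidable.

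**Structure of the paper.** §2 defines the estimators and §3 lists the assumptions. §4 gives the guarantees for the ladder kernel and §5 states the main theorem. Related work and all proofs are in the appendices.

## 2 Preliminaries

Fix a target $x\in\mathbb R^D$, with $D\ge1$ arbitrary, and let $B(x,r)$ be the closed ball. The data are $Z_i=(X_i,Y_i)$, and $\mu$ is the law of $X$. We write $Q[\phi]=\int\phi\,dQ$ and set $0/0=0$.

### 2.1 Weighted ensembles

Let $S_1,\dots,S_B$ be independent, uniformly random ordered $s$-tuples of distinct indices. Let $\omega_1,\dots,\omega_B$ be i.i.d. internal randomness.

**Definition 1.** An *$(s,B)$-ensemble* is an estimator
$$\hat\theta=\frac{\sum_{b=1}^B T(Z_{S_b},\omega_b)\,\Phi(Z_{S_b},\omega_b)}{\sum_{b=1}^B T(Z_{S_b},\omega_b)},$$
where $T\ge0$ is bounded and $|\Phi|\le1$. The measurable functions $T$ and $\Phi$ may depend on $n,s,B,x,\underline d,\bar d$. For $B=\infty$, the sums are replaced by conditional expectations given the data.

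A *kernel* assigns a bounded weight $K_i\geq0$ to each point of a sub-sample. Let $\alpha_i$ be the weight of observation $i$ averaged over the $B$ draws, and let $\bar\alpha_i=\alpha_i/\sum_l\alpha_l$. For regression, Algorithm 1 of KLS returns $\sum_i\bar\alpha_iY_i$. This is the ensemble with $T=\sum K_i$ and $\Phi=\sum K_iY_i/T$. Definition 1 also covers sub-sampled random forests, with or without honesty.

### 2.2 The ladder kernel

The kernel has a ratio $\lambda\ge2$ and a number of levels $J\le s$. Put $r_j=\lambda^{1-j}$ and $q=\lfloor s/J\rfloor$.

1. Cut the first $Jq$ points of the sub-sample into $J$ blocks of size $q$.
2. Let $\hat p_j$ be the fraction of block $j$ that lies in $B(x,r_j)$.
3. Give each point of block $j$ that lies in $B(x,r_j)$ the weight
$$\frac{nr_j^2}{q}\prod_{l<j}\big(nr_l^2\,\hat p_l\big),$$
and give all other points weight zero.

The kernel never looks at the outcomes, so it is honest.

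### 2.3 Local intrinsic dimension

For real $d\geq 1$, let $\mathcal M_d$ be the set of probability measures with
$$\mu(B(x,r))\ge r^d\qquad\text{for all }0<r\le1 .$$
This is the homogeneity condition of Kpotufe (2011) and KLS, with its constants normalized to one.

## 3 Assumptions

Fix $1\le\underline d<\bar d<\infty$, and put $\beta=1/(\bar d+2)$ and $s_*=n^{1-2\beta}$.

**Assumption 1.** For some $d\in[\underline d,\bar d]$, the law of $Z$ belongs to the class $\mathcal P_d$ defined as follows: $\mu\in\mathcal M_d$, $|Y|\le1$, and $\theta(z)=\mathbf E[Y\mid X=z]$ is $1$-Lipschitz.

**Assumption 2.** $1\le s\le s_*$ and $(n/s)^{5/4}\le B\le\infty$.

The condition on $B$ is the one in the normality theorems of KLS. Assumption 2 implies $B\ge n/s\ge n^{2\beta}$. Define
$$L=\log(s_*/s),\qquad \Delta=\frac{\log n}{s}+\frac{L^2}{\log B}.$$
Unless stated otherwise, constants $c,C$ and those implicit in $O(\cdot)$ depend only on $\underline d,\bar d$, and $n$ exceeds such a constant.

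## 4 Guarantees for the ladder kernel

The quantity
$$\mathcal R=\sum_i\bar\alpha_i\|X_i-x\|+\|\bar\alpha\|_2$$
controls both the bias and the noise of an honest kernel.

**Theorem 1 (Finite sample rate).** There is a constant $A\ge1$ such that the following holds under Assumption 2. Let $\log\lambda=A(1+\Delta)$ and $J=\lceil\log n/(2\log\lambda)\rceil$. Then $J\le s$, and for all $d\in[\underline d,\bar d]$ and $\mu\in\mathcal M_d$ the ladder kernel satisfies
$$\mathbf E\,\mathcal R\le Ce^{C\Delta}\,n^{-1/(d+2)} .$$

**Corollary 1 (Estimation and inference).** Use the weights of Theorem 1.

(a) Under Assumption 1, $\mathbf E|\hat\theta-\theta(x)|\le\mathbf E\mathcal R$. The interval
$$\hat\theta\pm\Big(\sum_i\bar\alpha_i\|X_i-x\|+\sqrt{2\log(2/\delta)}\,\|\bar\alpha\|_2\Big)$$
covers $\theta(x)$ with probability at least $1-\delta$.

(b) Consider a moment model with compact parameter set $\Theta\subset\mathbb R^p$ and a bounded score $\psi$ that is uniformly Lipschitz in $\theta$. Suppose that $\bar\psi(z;\theta)=\mathbf E[\psi(Z;\theta)\mid X=z]$ is uniformly Lipschitz in $z$, and that $\|\bar\psi(x;\theta)\|\ge c_0\|\theta-\theta(x)\|$ with $c_0>0$. Then a minimizer $\hat\theta$ of $\|\sum_i\bar\alpha_i\psi(Z_i;\theta)\|$ satisfies $\mathbf E\|\hat\theta-\theta(x)\|\le C'\,\mathbf E\mathcal R$, where $C'$ depends only on the constants of the model.

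Arbitrarily slight undersmoothing gives a centered normal limit.

**Proposition 1 (Asymptotic normality).** Take $\lambda=2$, $s=J=\lceil\log_2n\rceil$ and $B=\infty$. Replace each factor $nr_j^2$ in the kernel by $u_nnr_j^2$, where $u_n\to\infty$ and $u_n\le\log n$. Fix a law in $\mathcal P_d$ such that $\sup_r\mu(B(x,2r))/\mu(B(x,r))<\infty$ and $\sigma^2(z)=\operatorname{Var}(Y\mid X=z)$ is continuous and positive at $x$. Then
$$\frac{\hat\theta-\theta(x)}{\sigma(x)\|\bar\alpha\|_2}\to_d\mathsf N(0,1),\qquad\|\bar\alpha\|_2=O_p\big(\sqrt{u_n}\,n^{-1/(d+2)}\big).$$

The proofs are in Appendix B.

## 5 Main theorem: the cost of adaptivity

Define
$$\Lambda(n,s,B)=\inf_{\hat\theta}\ \sup_{d\in[\underline d,\bar d]}\ \sup_{P\in\mathcal P_d}\ n^{1/(d+2)}\,\mathbf E_P|\hat\theta-\theta(x)|,$$
where the infimum runs over all $(s,B)$-ensembles.

**Theorem 2 (Cost of adaptivity).** Under Assumption 2, in every ambient dimension,
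$$c\,e^{c\Delta}\le\Lambda(n,s,B)\le C\,e^{C\Delta}.$$

The upper bound follows from §4, and the lower bound is proved in Appendices C and D. We do not identify the best constants in the exponent. Reading off when $\Delta$ is bounded gives the following.

**Corollary 2.** Consider sequences $(s,B)$ that satisfy Assumption 2.

1. If $B=\infty$, the cost is of order $n^{\Theta(1/s)}$. It is bounded if and only if $s\gtrsim\log n$.
2. If $B=n^{O(1)}$, the cost is bounded if and only if $s\ge s_*e^{-O(\sqrt{\log n})}$. For $s\le s_*n^{-\epsilon}$ it is $n^{\Omega(\epsilon^2)}$.
3. If $\log n\le s\le s_*n^{-\epsilon}$ for a fixed $\epsilon>0$, the cost is bounded if and only if $B=n^{\Omega(\log n)}$.

## Appendix A. Related work

The closest work is KLS, whose framework we adopt. Biau et al. (2010) obtained rates for bagged nearest neighbors. Later papers on sub-sampled kernels reduce their bias (Demirkaya et al., 2024), give simultaneous inference (Ritzwoller and Syrgkanis, 2026), or allow nuisance functions (Juergens, 2026). These are guarantees for normalized kernels, with sub-samples of polynomial size that depends on the dimension. Pooling unnormalized weights appears in Scornet (2016), and Ryu and Kim (2022) select among data splits by distance. Derumigny and Schmidt-Hieber (2023) bound the variance of an estimator from below in terms of its bias. This constrains plain averages of base learners, but does not directly constrain ratios such as Definition 1. We know of no earlier lower bound on the adaptivity of such ratios.

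Choosing a radius $r$ that contains about $r^{-2}$ observations is a known way to adapt to the design using the full sample (Guerre, 2000; Gaïffas, 2005; Kpotufe, 2011). The ladder kernel implements this rule through pooled sub-samples. Its products over a geometric grid are analogous to those in Newman's (1964) rational approximation of $|x|$. The last step of our lower bound uses the standard fact that a matrix close to the identity has high rank; see Alon (2009).

## Appendix B. Proofs of Section 4

### B.1 Proof of Theorem 1

Since $\log\lambda\ge(\log n)/s$, we have $J\le s$. The first block always has positive weight, and $\mathcal R\le2$. We will show that $\mathbf E\mathcal R\le C\lambda^2h$, where $h=n^{-1/(d+2)}$. We may therefore assume $\lambda\le n$.

**The critical level.** Let $N_j$ be the number of observations in $B(x,r_j)$, and let $a_j=N_jr_j^2$. Then $a_1=n$ and $a_{j+1}\le a_j/\lambda^2$. Let $t$ be the last index $j\le J$ with $a_j\ge1$.

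By Chernoff's bound, outside an event of probability at most $J\exp(-h^{-2}/8)=o(h)$,
$$N_j\ge nr_j^d/2\quad\text{whenever }r_j\ge h. \tag{1}$$
We condition on covariates that satisfy (1). Then $r_j\ge2h$ implies $a_j\ge1$. Since also $\lambda^{-J}\le n^{-1/2}\le h$, we get $r_t\le2\lambda h$.

**Expected weights.** Let $\alpha^{(j)}$ be the part of $\alpha$ that comes from the $j$-th blocks. In one sub-sample, block $j$ has total weight $W_j=\prod_{l\le j}nr_l^2\hat p_l$. Put $\Omega_j=\mathbf EW_j$ and $W_0=\Omega_0=1$. By symmetry, $\mathbf E\alpha^{(j)}$ spreads the mass $\Omega_j$ evenly over the $N_j$ points of $B(x,r_j)$. Levels with $N_j=0$ carry no weight and are omitted below.

The expectation $\mathbf E\prod_{l\le j}\hat p_l$ is the probability that $j$ draws without replacement land in $B(x,r_1),\dots,B(x,r_j)$ respectively. Given the earlier draws, the last one succeeds with probability between $(N_j-j+1)/n$ and $2N_j/n$. For $j\le t$ we have $N_j\ge r_j^{-2}\ge2(j-1)$. Hence
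$$\Omega_j\le2a_j\Omega_{j-1}\ \text{ for all }j,\qquad\Omega_j\ge\tfrac12a_j\Omega_{j-1}\ \text{ for }j\le t. \tag{2}$$
Now $a_l\ge\lambda^{2(t-l)}$ for $l\le t$, and $a_l\le\lambda^{-2(l-t-1)}$ for $l>t$. So
$$\Omega_{t-i}\le2^i\lambda^{-i(i-1)}\Omega_t\quad(0\le i<t),\qquad\Omega_j\le4a_j\Omega_t\quad(j>t). \tag{3}$$
For $j\le t$ we have $N_j^{-1/2}\le r_j$. For $j>t$ we have $a_j(r_j+N_j^{-1/2})\le2r_j$. Summing (3) gives
$$\sum_j\Omega_j\big(r_j+N_j^{-1/2}\big)\le C\lambda r_t\,\Omega_t. \tag{4}$$
For $B=\infty$ this yields $\mathcal R\le C\lambda r_t$, as required.

**Sub-sampling error.** Let $B<\infty$ and $b_j=nr_j^2/(1\vee a_j)=\min(nr_j^2,n/N_j)$. The definition of $t$ and (1) give
$$b_j\le nr_t^2,\qquad b_j\le2\min(nr_j^2,r_j^{-\bar d})\le2s_*e^{-|\log(r_jn^\beta)|}. \tag{5}$$
For $r_j<h$, the second bound uses $nr_j^2<r_j^{-d}$.

Given the earlier blocks, $q\hat p_l$ is hypergeometric with success fraction at most $2N_l/n$. The conditional second moment of $nr_l^2\hat p_l$ is therefore at most
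$$4a_l^2+2a_lnr_l^2/q\le4(1\vee a_l)^2(1+b_l/q).$$
By (2), $\prod_l(1\vee a_l)\le2^J\Omega_t$. The squared weights in block $j$ sum to $V_j=W_{j-1}^2(nr_j^2)^2\hat p_j/q$. With $\Pi=16^J\prod_{l\le J}(1+b_l/q)$, we obtain
$$\mathbf EW_t^2\le\Pi\,\Omega_t^2,\qquad\mathbf EV_j\le\Pi\,\Omega_t^2\,b_j/q. \tag{6}$$

Let $L'=L+\log(4J)$. By (5) and $q\ge s/(2J)$, each $b_l/q$ is at most $e^{L'}$, and at most $1+2L'/\log\lambda$ of them exceed one. Thus
$$\log\Pi\le J\log32+L'+2L'^2/\log\lambda .$$
We have $J\le1+(\log n)/A$ and $L^2/\log\lambda\le(\log B)/A$. Also $\log\lambda\le\log n\le C\log B$, which gives $L\le CA^{-1/2}\log B$. So $\log\Pi\le(CA^{-1/2}+o(1))\log B$, and we fix $A$ so that $\Pi\le B^{1/10}$.

The vector $\alpha^{(j)}$ is an average of $B$ i.i.d. vectors, and $n/q\le2JB^{4/5}$. By (5) and (6),
$$\mathbf E\|\alpha^{(j)}\|_2^2\le\Omega_j^2/N_j+2JB^{-1/10}r_t^2\Omega_t^2 .$$
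The average of $B$ i.i.d. copies of a variable $W\ge0$ falls below $\mathbf EW/2$ with probability at most $\exp\{-B(\mathbf EW)^2/(8\mathbf EW^2)\}$ (Maurer, 2003). Hence $\sum_i\alpha_i\ge\Omega_t/2$ except with probability $e^{-B/(8\Pi)}=o(h)$. Together with (4),
$$\mathbf E\mathcal R\le o(h)+\frac2{\Omega_t}\sum_j\big(\Omega_jr_j+\mathbf E\|\alpha^{(j)}\|_2\big)\le o(h)+C\big(\lambda+J^{3/2}B^{-1/20}\big)r_t\le C\lambda^2h.\qquad\blacksquare$$

### B.2 Proof of Corollary 1

Condition on the covariates and the weights. In (a), the bias is at most $\sum_i\bar\alpha_i\|X_i-x\|$ and the variance is at most $\|\bar\alpha\|_2^2$. Hoeffding's inequality gives the coverage.

In (b), let $\Psi(\theta)=\sum_i\bar\alpha_i\psi(Z_i;\theta)$. Since $\hat\theta$ minimizes $\|\Psi\|$,
$$c_0\|\hat\theta-\theta(x)\|\le2\sup_\theta\|\Psi(\theta)-\bar\psi(x;\theta)\|.$$
The conditional mean of $\Psi$ is uniformly within $C'\sum_i\bar\alpha_i\|X_i-x\|$ of $\bar\psi(x;\cdot)$. The centered process is sub-Gaussian at scale $C'\|\bar\alpha\|_2$, with increments at scale $C'\|\bar\alpha\|_2\|\theta-\theta'\|$. By Dudley's entropy bound, its expected supremum is at most $C'\|\bar\alpha\|_2$. ∎

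### B.3 Proof of Proposition 1

Define $t$ as before, now with $a_j=u_nN_jr_j^2$. All the following statements hold with probability tending to one, with constants depending on the law.

We have $r_t\le4h$, and $t<J$ because $a_J\le4u_n/n$. For $j\le t$ we have $N_j\ge1/(u_nr_t^2)\ge2J$, so (2) and (3) remain valid. They give
$$\sum_j\Omega_j\le C\Omega_t,\qquad\sum_i\bar\alpha_i\|X_i-x\|\le Cr_t,\qquad\max_i\bar\alpha_i\le\sum_j\frac{\Omega_j}{N_j\Omega_t}\le Cu_nr_t^2 .$$
The doubling condition and Chernoff's bound at all $J$ levels give $N_t\le C(N_{t+1}+\log n)\le C/(u_nr_t^2)$. Since $c/N_t\le\|\bar\alpha\|_2^2\le\max_i\bar\alpha_i$, it follows that $\|\bar\alpha\|_2\asymp\sqrt{u_n}\,r_t$.

Thus the bias and the largest weight are both $o(\|\bar\alpha\|_2)$. Moreover, $\sum_i\bar\alpha_i^2\|X_i-x\|\le Cr_t\|\bar\alpha\|_2^2$, so the conditional variance is $(\sigma^2(x)+o(1))\|\bar\alpha\|_2^2$. Lyapunov's theorem, applied given the covariates, completes the proof. ∎

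## Appendix C. Two lemmas on self-normalized averages

Let $\zeta_1,\dots,\zeta_B$ be i.i.d. with law $Q$, where $B<\infty$. Define
$$\bar T_b=\frac{T(\zeta_b)}{\sum_{b'}T(\zeta_{b'})},\qquad\hat\nu[\phi]=\sum_b\bar T_b\,\phi(\zeta_b),\qquad\hat\theta=\hat\nu[\Phi].$$
Let $\hat\theta_{-b}$ be the estimator computed without $\zeta_b$. Then
$$\hat\theta-\hat\theta_{-b}=\bar T_b\big(\Phi(\zeta_b)-\hat\theta_{-b}\big),\qquad\text{so}\quad|\hat\theta-\hat\theta_{-b}|\le2\bar T_b. \tag{7}$$
For $\tau>0$, call the pair $(Q,\tau)$ *$\varepsilon$-diffuse* if
$$B\,Q(T>\tau)\le\varepsilon^2\qquad\text{and}\qquad B\,Q[T\wedge\tau]\ge\tau/\varepsilon^2 .$$
In both lemmas, $\varepsilon\le1/10$. The first says that accuracy forces diffuse weights.

**Lemma 1.** Let $\rho>0$ and $\eta=10^{-4}\rho\varepsilon^6$. Suppose that $Q^+$ and $Q^-$ have densities in $[1/2,2]$ with respect to $Q$, and that $\mathbf E_{Q^\pm}|\hat\theta\mp\rho|+2/B\le\eta$. Then $(Q,\tau)$ is $\varepsilon$-diffuse for some $\tau$.

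*Proof.* Let $\tau=\inf\{y\ge0:BQ(T>y)\le\varepsilon^2\}$, which satisfies the first condition. If $\tau=0$, then under $Q^+$ we have $\hat\theta=0$ with probability at least $1-2\varepsilon^2$, contradicting the hypothesis. So $\tau>0$ and $BQ(T\ge\tau)\ge\varepsilon^2$.

By symmetry between the signs, we may assume that $E=\{T\ge\tau,\ \Phi\le0\}$ has $BQ(E)\ge\varepsilon^2/2$. Work under $Q^+$, and suppose that the second condition fails. Let $F_b$ be the event that
$$\sum_{b'\ne b}T(\zeta_{b'})\le20\tau/\varepsilon^2\quad\text{and}\quad\hat\theta_{-b}\le\rho+10\eta .$$
By (7) and $\mathbf E\bar T_b\le1/B$, we have $\mathbf E|\hat\theta_{-b}-\rho|\le\eta$. Truncation at $\tau$ and two uses of Markov's inequality give $\Pr(F_b)\ge1-2\varepsilon^2-2/10\ge1/2$.

On $F_b\cap\{\zeta_b\in E\}$ we have $\bar T_b\ge\varepsilon^2/21$, and hence
$$\hat\theta\le(1-\bar T_b)(\rho+10\eta)\le\rho-\rho\varepsilon^2/42 .$$
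Since $F_b$ is independent of $\zeta_b$, the expected number of such indices $b$ is at least $\varepsilon^2/8$. There are never more than $21/\varepsilon^2$ of them, so one exists with probability at least $\varepsilon^4/168$. Then $\mathbf E|\hat\theta-\rho|\ge\rho\varepsilon^6/7056>\eta$, a contradiction. ∎

The second lemma computes the response to a small change in $Q$. Its error is proportional to the size of the change.

**Lemma 2.** Let $(Q,\tau)$ be $\varepsilon$-diffuse, and let $\pi$ be the probability measure proportional to $(T\wedge\tau)Q$.

(i) For bounded $\phi$, $\ \mathbf E_Q|\hat\nu[\phi]-\pi[\phi]|\le C\varepsilon\|\phi\|_\infty$.

(ii) If $Q[\chi]=0$ and $\|\chi\|_\infty\le\varepsilon$, then
$$\mathbf E_{(1+\chi)Q}\,\hat\theta-\mathbf E_Q\hat\theta=\operatorname{Cov}_\pi(\chi,\Phi)+O(\varepsilon\|\chi\|_\infty).$$

*Proof.* (i) Assume $\|\phi\|_\infty\le1$, and let $T'=T\wedge\tau$ and $\sigma=BQ[T']$. By a union bound and Chebyshev's inequality, with probability at least $1-5\varepsilon^2$ no weight exceeds $\tau$ and $\sum_bT'(\zeta_b)\ge\sigma/2$. On this event,
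$$|\hat\nu[\phi]-\pi[\phi]|\le\frac2\sigma\Big|\sum_bT'(\zeta_b)\big(\phi(\zeta_b)-\pi[\phi]\big)\Big|.$$
The sum is centered with variance at most $4\tau\sigma\le4\varepsilon^2\sigma^2$, which proves (i). The same event shows that $\mathbf E\max_b\bar T_b\le7\varepsilon^2$.

(ii) For $v\in[0,1]$, put $Q_v=(1+v\chi)Q$ and $\chi_v=\chi/(1+v\chi)$. Then $Q_v[\chi_v]=0$, and $\hat\theta_{-b}$ is independent of $\zeta_b$. Differentiating the product density and using (7),
$$\frac{d}{dv}\mathbf E_{Q_v}\hat\theta=\sum_b\mathbf E_{Q_v}\big[\chi_v(\zeta_b)(\hat\theta-\hat\theta_{-b})\big]=\mathbf E_{Q_v}\big[\hat\nu[\chi_v\Phi]-\hat\nu[\chi_v]\hat\nu[\Phi]\big]+O\big(\|\chi\|_\infty\mathbf E_{Q_v}\max_b\bar T_b\big).$$
The pair $(Q_v,\tau)$ is $2\varepsilon$-diffuse, so the proof of (i) applies to it. Its tilted measure has density $1+O(\varepsilon)$ with respect to $\pi$, and $\chi_v=\chi+O(\varepsilon\|\chi\|_\infty)$. The derivative is therefore $\operatorname{Cov}_\pi(\chi,\Phi)+O(\varepsilon\|\chi\|_\infty)$. Integrate over $v$. ∎

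For $B=\infty$ we take $\tau=\infty$. The hypothesis of Lemma 1 then forces $Q[T]>0$. Moreover $\hat\nu=\pi$, and both conclusions of Lemma 2 hold by direct calculation.

## Appendix D. Proof of the lower bound in Theorem 2

### D.1 Parameters

We always have $\Lambda\ge c$. This is the usual two-point bound (Tsybakov, 2009, Chapter 2), applied with $\mu(B(x,r))=r^d$, outcomes $\pm1$, and $\theta(z)=\pm(cn^{-1/(d+2)}-\|z-x\|)_+$. So we may assume that $\Delta$ exceeds a large constant.

Put $m=\min\{s,\lceil4\log B/L\rceil\}$. We claim that
$$L\ge c\sqrt{\log n},\qquad L/m\ge c\Delta. \tag{8}$$
If $(\log n)/s\ge\Delta/2$, then $s\le\log n$ and $L\ge(\log n)/4$, and (8) follows from $m\le s$. Otherwise $L^2\ge(\Delta/2)\log B$. Since $L\le\log n\le C\log B$, we then have $m\le C\log B/L$, and (8) follows again.

Set
$$\kappa=\min\Big\{\frac\beta{10},\ \frac1{\underline d+2}-\beta\Big\},\qquad H=\lceil33(\bar d+2)\rceil,\qquad M=(H+1)(m+1).$$
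Define $\lambda$, $G$ and $\varepsilon$ by
$$\lambda^{(2\bar d+4)M}=e^{\kappa L},\qquad G=\lambda^{(2\bar d+4)(m+1)},\qquad\varepsilon=G^{-4}.$$
By (8), $\log\lambda\ge c\Delta$. So we may assume $\lambda\ge2$, and then $M\le\log n$. Also $e^{c\sqrt{\log n}}\le G\le n^{\kappa/100}$. In particular, $G$ exceeds every fixed power of $\log n$.

Suppose that some ensemble satisfies
$$\mathbf E_P|\hat\theta-\theta(x)|\le0.01\sqrt\lambda\;n^{-1/(d+2)}\qquad\text{for all }d\in[\underline d,\bar d],\ P\in\mathcal P_d. \tag{9}$$
We derive a contradiction. This proves $\Lambda\ge0.01\sqrt\lambda\ge ce^{c\Delta}$.

### D.2 The hard distributions

For $1\le t\le M$, let $h_t=n^{-\beta}\lambda^{-2(t-1)}$, and define $d_t$ by $h_t=n^{-1/(d_t+2)}$. Since $h_M\ge n^{-\beta-\kappa}$, we have $\bar d=d_1>\dots>d_M\ge\underline d$.

Place atoms $z_0,\dots,z_M$ on a ray from $x$, at distances $r_{j-1}=\lambda h_j$ for $1\le j\le M$, and $r_M=0$. We call $z_1,\dots,z_M$ the *inner* atoms. Let
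$$v_1=1,\qquad v_{j+1}=\lambda^{-2d_j}v_j,\qquad w_t=r_{t-1}^{d_t}/v_t .$$
Define $\mu_t(z_j)=w_tv_j$ for $j\ge1$. Let $p_t$ be the total inner mass, and put the remaining mass on $z_0$.

Direct calculation gives
$$n\mu_t(z_t)=\lambda^{d_t}h_t^{-2},\qquad w_1=\lambda^{\bar d}/s_*,\qquad w_{t+1}/w_t=\lambda^{d_t+d_{t+1}+4}. \tag{10}$$
Hence $p_t\le2e^{\kappa L}/s_*$, and $2sp_t\le e^{-L/2}\le\varepsilon$.

The ratio $\mu_t(z_j)/r_{j-1}^{d_t}$ equals one at $j=t$. It is multiplied by $\lambda^{2(d_t-d_j)}$ when $j$ increases by one, so it is smallest at $j=t$. For $r_j\le r<r_{j-1}$ we therefore have $\mu_t(B(x,r))\ge\mu_t(z_j)\ge r^{d_t}$. Thus $\mu_t\in\mathcal M_{d_t}$.

We use only the $m+1$ indices $t\in I=\{M-m,\dots,M\}$. Let $h=h_{M-m}$. For $t\in I$ and $j\ge1$,
$$h/G\le h_t\le h\le G^{-33}h_1,\qquad n\mu_t(z_j)\ge h^{-2}/G,\qquad 1/B\le s/n\le hn^{\kappa-\beta}. \tag{11}$$

Let $Y=0$ at $z_0$, and let $Y\in\{\pm1\}$ have mean $f(z_j)$ at each inner atom. The regression function $f$ will be $0$ or $\pm f_i$, where
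$$f_i(z)=\min\{\rho_i,(r_{i-1}-\|z-x\|)_+\},\qquad\rho_i=\lambda h_i/2 .$$
The function $f_i$ is $1$-Lipschitz, with $f_i(z_j)=\rho_i1\{j\ge i\}$ and $f_i(x)=\rho_i$. All these laws with design $\mu_t$ belong to $\mathcal P_{d_t}$.

### D.3 The law of one sub-sample

Fix $t\in I$. A *cell* is a pair $a=(j,y)$ with $j\ge1$ and $y=\pm1$. Let $q_a=\mu_t(z_j)/2$, let $N_a$ be the number of observations equal to $(z_j,y)$, and let $\delta_a=N_a/(nq_a)-1$. Then $\mathbf E_f\delta_{(j,y)}=yf(z_j)$. By (11) and Chernoff's bound,
$$\max_a|\delta_a|\le\|f\|_\infty+Gh \tag{12}$$
except with probability $4Me^{-cG}$. This probability is smaller than every fixed negative power of $n$.

Write $\zeta=(Z_S,\omega)$ for one sub-sample. Let $k_a(\zeta)$ count its points in cell $a$, and let $k=\sum_ak_a$. We use two laws for $\zeta$, each conditioned on $k\le m$.

- Under $Q_t$, the $s$ points are i.i.d. with design $\mu_t$ and $f=0$.
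- Under $\hat Q$, they are drawn without replacement from the observed data.

Suppose $\max_a|\delta_a|\le1$. Before conditioning, the event $k>m$ is empty if $m=s$. Otherwise it has probability at most $(2sp_t)^{m+1}\le B^{-2}$ under either law. So drawing all $B$ sub-samples from $\hat Q$ changes the conditional mean and conditional risk of $\hat\theta$ by $O(1/B)$.

The laws $Q_t$ depend on $t$ only through the distribution of $k$:
$$\frac{dQ_{t+1}}{dQ_t}\propto\gamma_t^{\,k},\qquad\gamma_t=\frac{w_{t+1}(1-p_t)}{w_t(1-p_{t+1})},\qquad1<\gamma_t^m\le G. \tag{13}$$
In particular, this density lies in $[1/G,G]$.

**Lemma 3.** If $\max_a|\delta_a|\le\delta$ with $h\le\delta\le n^{-\beta/2}$, then $\hat Q=(1+\chi)Q_t$, where
$$\chi=\sum_a\delta_ak_a+O(\delta\varepsilon),\qquad\|\chi\|_\infty\le2m\delta\le\varepsilon .$$

*Proof.* Let $N=\sum_aN_a$, and write $(u)_k$ for the falling factorial. Before conditioning, the ratio of the two probabilities of a sequence with $k\le m$ is
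$$\prod_a\frac{(N_a)_{k_a}}{(nq_a)^{k_a}}\cdot\frac{n^k}{(n-s+k)_k}\cdot\prod_{i=0}^{s-k-1}\frac{1-N/(n-i)}{1-p_t}.$$
By (11), the first factor is $1+\sum_a\delta_ak_a+O(m^2\delta^2+m^2Gh^2)$. The second is $1+O(ms/n)$, and the third is $1+O(sp_t(\delta+s/n))$. Conditioning contributes a factor $1+O(B^{-2})$. Each error is $O(\delta\varepsilon)$, by (11), $sp_t\le\varepsilon$ and $m^2Gn^{-\beta/2}\le\varepsilon$. ∎

### D.4 The weights are diffuse

Apply (9) with design $\mu_t$ and $f=\pm f_1$. By Markov's inequality and (12), for each sign there is a data set with $\max_a|\delta_a|\le2\rho_1\le n^{-\beta/2}$ and conditional risk at most $0.02\sqrt\lambda h_t$. Let $Q^\pm$ be the corresponding laws $\hat Q$. By Lemma 3, their densities with respect to $Q_t$ are within $\varepsilon$ of one. Also
$$\mathbf E_{Q^\pm}|\hat\theta\mp\rho_1|+2/B\le Gh\le G^{-32}\rho_1 .$$
Lemma 1 gives a threshold $\tau_t$ such that $(Q_t,\tau_t)$ is $G^{-5}$-diffuse, and hence $\varepsilon$-diffuse. If $t<M$, then by (13) the pair $(Q_t,\tau_{t+1})$ is also $\varepsilon$-diffuse.

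Define probability measures
$$\pi_t\propto(T\wedge\tau_t)Q_t,\qquad\tilde\pi_t\propto(T\wedge\tau_{t+1})Q_t .$$
By Lemma 2(i), both approximate the same random measure $\hat\nu$. So
$$|\pi_t[\phi]-\tilde\pi_t[\phi]|\le C\varepsilon\|\phi\|_\infty. \tag{14}$$
Since $\mathbf E_{Q^+}\hat\theta=O(\rho_1)=O(\varepsilon)$, the two parts of Lemma 2 also give $\pi_t[\Phi]=O(\varepsilon)$.

Let $\xi_j=k_{(j,1)}-k_{(j,-1)}$, and define the *response matrix*
$$\Gamma_{tj}=\operatorname{Cov}_{\pi_t}(\xi_j,\Phi)=\pi_t[\xi_j\Phi]+O(m\varepsilon). \tag{15}$$

### D.5 The response matrix is close to the identity

**Lemma 4.** For every $t\in I$, $\ \sum_{j\in I}|\Gamma_{tj}-1\{j=t\}|\le0.4$.

*Proof.* Consider the linear statistic
$$\ell=g+\sum_a\delta_a\operatorname{Cov}_{\pi_t}(k_a,\Phi),\qquad g=\mathbf E_{Q_t}\hat\theta .$$
Its mean is $\mathbf E_f\ell=g+\sum_{j\geq 1}\Gamma_{tj}f(z_j)$.

Take $f=0$, or $f=f_i$ with $i\in I$, so that $\|f\|_\infty\le Gh$. On the event (12), apply Lemma 3 with $\delta=2Gh$ and then Lemma 2(ii). This gives
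$$\mathbf E[\hat\theta\mid\text{data}]=\ell+O(mGh\varepsilon)=\ell+o(h_t).$$
The complement of (12) contributes $o(h_t)$ in expectation, because $|\ell|$ is bounded by a polynomial in $n$. By (9) and Jensen's inequality,
$$\mathbf E_f|\ell-f(x)|\le e_t:=0.02\sqrt\lambda\,h_t. \tag{16}$$

*Fine scales.* Take $f=0$ and let $U_j=N_{(j,1)}-N_{(j,-1)}$. Flipping all outcomes at $z_j$ preserves the law of the data. It changes $\ell$ by $2|\Gamma_{tj}U_j|/(n\mu_t(z_j))$ in absolute value.

We have $\mathbf EU_j^2=n\mu_t(z_j)\ge1$ and $\mathbf EU_j^4\le4(\mathbf EU_j^2)^2$. Hölder's inequality then gives $\mathbf E|U_j|\ge\frac12\sqrt{n\mu_t(z_j)}$. By (16),
$$|\Gamma_{tj}|\le2e_t\sqrt{n\mu_t(z_j)} .$$
For $j>t$, (10) and $d_i\ge1$ give $n\mu_t(z_j)\le h_t^{-2}\lambda^{-1-2(j-t-1)}$. Therefore $\sum_{j>t}|\Gamma_{tj}|\le0.08$.

*Coarse scales.* With $f=0$, (16) gives $|g|\le e_t$. With $f=f_i$, for $i\in I$ and $i\le t$, it then gives
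$$\Big|\sum_{j\ge i}\Gamma_{tj}-1\Big|\le\frac{2e_t}{\rho_i}\le0.08\cdot4^{-(t-i)} .$$
The case $i=t$ shows that $|\Gamma_{tt}-1|\le0.16$. Differences in $i$ show that $\sum_{j\in I,\,j<t}|\Gamma_{tj}|\le0.14$. Adding the three bounds proves the lemma. ∎

### D.6 The response matrix is close to low rank

**Lemma 5.** The matrix $(\Gamma_{tj})_{t,j\in I}$ is entrywise within $O(m^3\varepsilon)$ of a matrix of rank at most $m$.

*Proof.* For $t\in I$ with $t<M$, (13) gives the exact identity $\pi_{t+1}=\gamma_t^{\,k-y_t}\tilde\pi_t$ for some real $y_t$. Jensen's inequality, applied under each of the two measures, shows that $\tilde\pi_t[k]\le y_t\le\pi_{t+1}[k]$. By (14),
$$y_{t+1}\ge y_t-Cm\varepsilon. \tag{17}$$

For $1\le l\le m$, define the vector
$$u_{t,l}=\big(\pi_t[\xi_j\Phi\,1\{k=l\}]\big)_{j\in I}.$$
Since $\xi_j=0$ when $k=0$, (15) says that row $t$ of $\Gamma$ is $\sum_{l=1}^mu_{t,l}+O(m\varepsilon)$. Here and below, errors are entrywise. The identity for $\pi_{t+1}$ and (14) give
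$$u_{t+1,l}=\gamma_t^{\,l-y_t}\big(u_{t,l}+O(m\varepsilon)\big). \tag{18}$$

Let $t(l)$ be the first $t\in I\setminus\{M\}$ with $y_t\ge l$, or $M$ if there is none. We iterate (18) away from $t(l)$ in both directions.

- For $t<t(l)$, solve (18) for $u_{t,l}$. The multiplier $\gamma_t^{\,y_t-l}$ is at most one.
- For $t\ge t(l)$, (17) gives $l-y_t\le Cm^2\varepsilon$. By (13), any product of at most $m$ of these multipliers $\gamma_t^{\,l-y_t}$ is at most $G^{Cm^2\varepsilon}\le2$.

So every $u_{t,l}$ is within $O(m^2\varepsilon)$ of a multiple of $u_{t(l),l}$. Summing over $l$, every row of $\Gamma$ is within $O(m^3\varepsilon)$ of the span of the $m$ vectors $u_{t(l),l}$. ∎

Since $m^4\varepsilon\to0$, Lemmas 4 and 5 give an $(m+1)\times(m+1)$ matrix of rank at most $m$ whose rows are each within $\ell_1$-distance $1/2$ of the corresponding row of the identity. Such a matrix is strictly diagonally dominant, and hence invertible. This contradiction refutes (9) and completes the proof of Theorem 2. ∎
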